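\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bm}{\boldsymbol}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\xit}{\tilde{\bm\xi}}
\newcommand{\gammat}{\tilde{\bm\gamma}}

\title{Sharp Bounds on Superefficiency across Sample Sizes\\ in Contextual Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual stochastic optimization with $d$ decision variables and $p$ covariates, at a fixed context near which the covariate density is bounded below. For bounded Lipschitz losses with Lipschitz conditional expectations, Nadaraya-Watson regression attains the worst-case optimal suboptimality rate $n^{-1/(p+2)}$, up to logarithms. We determine how far this rate can be improved when the problem does not change with $n$. Give each sample size $n\le N$ a weight proportional to $1/n$, and ask for suboptimality at most $(ne^{a\sqrt{\log N}})^{-1/(p+2)}$. For fixed $a,d,p$, we prove that the best average success probability that a rule can guarantee on every instance converges to $\exp(-da^2/4)$. Consequently, a single rule improves the rate by any prescribed factor $e^{o(\sqrt{\log n})}$, on every instance, with average success probability tending to one. A one-dimensional convex example shows that the order $\sqrt{\log n}$ is sharp. On another convex example, the Nadaraya-Watson solution gains at most a factor $\log^3 n$ for every deterministic bandwidth sequence with $nh_n^p\to\infty$.
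\end{abstract}

\section{Introduction}
A decision maker who observes covariates $\bm\gamma\in\RR^p$ before acting would like to solve
\begin{equation}\label{eq:true}
\min_{\bm x\in\mathcal X}\;\big\{F(\bm x):=\EE[\ell(\bm x,\xit)\mid\gammat=\bm\gamma]\big\},
\end{equation}
where $\mathcal X\subset\RR^d$, the loss $\ell$ is known, and $\xit$ is uncertain. Given independent observations $\{(\bm\xi^i,\bm\gamma^i)\}_{i=1}^n$ of $(\xit,\gammat)$, a standard approach replaces $F$ by its Nadaraya-Watson estimate with a spherical kernel of bandwidth $h$:
\begin{equation}\tag{$\mathcal{NW}$}\label{eq:nw}
\min_{\bm x\in\mathcal X}\;\left\{\hat F_{n,h}(\bm x):=\frac{\sum_{i=1}^n\II(\|\bm\gamma^i-\bm\gamma\|\le h)\,\ell(\bm x,\bm\xi^i)}{\sum_{i=1}^n\II(\|\bm\gamma^i-\bm\gamma\|\le h)}\right\},
\end{equation}
with $0/0=0$. Write $\Delta(\bm x)=F(\bm x)-\min_{\mathcal X}F$ for the suboptimality of $\bm x$. Under boundedness and Lipschitz conditions, Wang, Hanasusanto and Ho~\cite{WHH} prove that a suitable bandwidth gives the solution of \eqref{eq:nw} suboptimality $\tilde O(n^{-1/(p+2)})$ with high probability.

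The usual two-point argument~\cite{Stone} shows that $n^{-1/(p+2)}$ cannot be improved in the worst case. That argument, however, chooses a new problem for every $n$. Two decisions whose costs differ by $\epsilon$ witness the rate only while $n$ is comparable to $\epsilon^{-(p+2)}$. Before that, a mistake costs much less than the bound, and afterwards it can be avoided. A problem with a continuum of decisions can be difficult at many sample sizes, and we ask at how many. For decisions $\hat{\bm x}_n$ and tolerances $\epsilon_n$, we define the \emph{success frequency}
\begin{equation}\label{eq:S}
S_N(\epsilon_n)=\frac1{H_N}\sum_{n\le N}\frac1n\,\PP\big(\Delta(\hat{\bm x}_n)\le\epsilon_n\big),\qquad H_N=\sum_{n\le N}\frac1n .
\end{equation}
The weights $1/n$ treat all orders of magnitude of the sample size alike. The problem may be chosen adversarially, but it must be the same in every term of the sum.

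\subsection{Related Work}
Bertsimas and Kallus~\cite{BK} establish the consistency of kernel-weighted optimization, and Srivastava et al.~\cite{Sri} give asymptotic out-of-sample guarantees. Following the finite-sample analysis in~\cite{WHH}, Fang et al.~\cite{Fang} obtain concentration bounds for kernel weights in a distributionally robust model. Hong, Huang and Li~\cite{HHL} prove worst-case lower bounds for weighting schemes, and Lam and Wang~\cite{LW} study when a weighted empirical solution can be improved by perturbing it.

The difference between worst-case rates and rates on a fixed distribution is a classical subject. Brown, Low and Zhao~\cite{BLZ} show that nonparametric estimators can be superefficient everywhere in a function class. Individual lower bounds~\cite{AL,GKKW} and the theory of universal learning rates~\cite{BHMHY,HX} mainly concern distributions that are difficult for \emph{infinitely many} sample sizes, and these may be arbitrarily sparse. Averaging over sample sizes to limit superefficiency is familiar from information theory~\cite{BH}. We are not aware of an earlier result that identifies the scale $e^{\sqrt{\log n}}$ or the limit of \eqref{eq:S} for stochastic optimization, with or without covariates.

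Our decision rule combines three existing ideas. Comparing decisions through loss differences is standard for sample-average approximation~\cite{KSH}. Aggregating along a tree of covers is algorithmic chaining~\cite{CGGG}. Handling delayed feedback by separate updates on arithmetic progressions is due to Weinberger and Ordentlich~\cite{WO}. The new step is to view $\log n$ as time in a prediction problem whose feedback delay decreases with the depth in the tree, and to show that this reduction is asymptotically exact.

\subsection{Contribution}
Our results hold under Assumptions \ref{a1}--\ref{a3} below, with $d$ and $p$ fixed.
\begin{enumerate}
\item For the tolerances $(ne^{a\sqrt{\log N}})^{-1/(p+2)}$, we prove that the best success frequency that can be guaranteed tends to $\exp(-da^2/4)$. The impossibility part covers all randomized rules. The matching rule uses Nadaraya-Watson estimates with a different bandwidth at each distance between decisions.
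\item We remove the horizon $N$ from both the rule and the instance. An improvement of the rate by $e^{\psi_n}$ is attainable with success frequency tending to one if $\psi_n/\sqrt{\log n}\to0$. If this ratio tends to infinity, every rule has success frequency tending to zero on some fixed convex instance.
\item We give a fixed convex instance on which \eqref{eq:nw} gains at most a factor $\log^3n$, for every deterministic bandwidth sequence with $nh_n^p\to\infty$.
\end{enumerate}

\noindent\textbf{Notation and terminology} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $u_+=\max\{u,0\}$, and logarithms are natural. The notation $\tilde O$ hides logarithmic factors. An \emph{instance} consists of $\mathcal X$, $\ell$ and a distribution of $(\xit,\gammat)$. A \emph{rule} returns, for each $n$, a measurable and possibly randomized decision $\hat{\bm x}_n\in\mathcal X$ based on $\mathcal X$, $\ell$ and the first $n$ observations. Minimizers are always selected measurably. Constants and asymptotic notation may depend on fixed parameters, but not on the instance.

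\section{Suboptimality Bounds across Sample Sizes}
We fix integers $d,p\ge1$ and constants $c_0\in(0,1]$ and $L_x,L_\gamma\ge1$, and we translate the covariates so that $\bm\gamma=\bm0$. Let $\mathcal I$ be the class of instances with the following properties:
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item $\mathcal X$ is a nonempty compact subset of $[0,1]^d$.\label{a1}
\item $\PP(\|\gammat\|\le h)\ge c_0h^p$ for all $h\in(0,1]$.\label{a2}
\item The loss takes values in $[0,1]$ and is $L_x$-Lipschitz in $\bm x$ for every $\bm\xi$. For every $\bm x$, the map $\bm\gamma'\mapsto\EE[\ell(\bm x,\xit)\mid\gammat=\bm\gamma']$ is $L_\gamma$-Lipschitz.\label{a3}
\end{enumerate}
This is the setting of~\cite{WHH} after rescaling the decisions. We state \ref{a2} in the form that their proof uses. It holds for some $c_0$ whenever the covariate density is bounded below near the context. In all our examples, $\gammat$ is uniform on the unit ball, and the assumptions hold with $c_0=L_x=L_\gamma=1$.

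For $A\ge1$, define
\[
V_N(A)=\sup_{\text{rules}}\;\inf_{\mathcal I}\;S_N\big((An)^{-1/(p+2)}\big).
\]
This is the frequency with which $n$ observations can deliver the accuracy that the worst-case rate assigns to $An$ observations. Both the rule and the instance may depend on $N$ and $A$. Our main result gives the limit of $V_N$.

\begin{theorem}\label{thm:main}
For every fixed $a>0$,
\[
\lim_{N\to\infty}V_N\big(e^{a\sqrt{\log N}}\big)=\exp\left(-\frac{da^2}{4}\right).
\]
The limit is attained by rules that also satisfy
\begin{equation}\label{eq:safe}
\PP\big(\Delta(\hat{\bm x}_n)\le C_p\,n^{-1/(p+2)}\log N\big)\ge1-1/N
\end{equation}
for all sufficiently large $N$, all $n\le N$ and all instances in $\mathcal I$. Here $C_p$ depends only on $p$.
\end{theorem}

We first express the theorem as the largest possible saving in observations.

\begin{corollary}\label{cor:saving}
For $\delta\in(0,1)$, let $A_N(\delta)=\sup\{A\ge1:V_N(A)\ge1-\delta\}$. As $N\to\infty$,
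\[
A_N(\delta)=\exp\left((2+o(1))\sqrt{\frac{\log N}{d}\,\log\frac1{1-\delta}}\right).
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:saving}]
Let $a_\delta>0$ solve $e^{-da_\delta^2/4}=1-\delta$. Since $V_N$ is nonincreasing, applying Theorem~\ref{thm:main} on either side of $a_\delta$ gives $\log A_N(\delta)/\sqrt{\log N}\to a_\delta$.
\end{proof}

The saving exceeds every power of $\log N$ and is smaller than every power of $N$. To leading order, its logarithm depends on the decision dimension but not on the covariate dimension.

The constant has an informal explanation. Two decisions at distance $e^{-s}$ have losses that differ by $O(e^{-s})$, so they can be compared as accurately as two distant decisions could be with $e^{2s}n$ observations. A wrong choice between them is therefore both costly and undetectable on an interval of $\log n$ of length about $(\log A-2s)_+$. Refining the location of the optimum requires $d$ nats of information per unit of $s$. The total is
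\[
d\int_0^\infty(\log A-2s)_+\,\mathrm ds=\frac d4\log^2A,
\]
and the worst instance spreads it evenly over $[0,\log N]$.

The proof rests on two propositions. The first applies the argument of~\cite[Proposition~1]{WHH} to loss differences.

\begin{proposition}[Localized Generalization Bound]\label{prop:local}
There are $C,c>0$, depending only on $d,c_0,L_x,L_\gamma$, such that the following holds on every instance in $\mathcal I$. Suppose that $R\subseteq\mathcal X$ lies in a cube of side $r>0$, that $h\in(0,1]$ satisfies $nh^{p+2}\ge r^2$, and that $u\ge C$. Then, with probability at least $1-Ch^{-2d}e^{-cu^2}$,
\begin{equation}\label{eq:local}
\sup_{\bm x,\bm x'\in R}\big|(\hat F_{n,h}-F)(\bm x)-(\hat F_{n,h}-F)(\bm x')\big|\le uh .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix $\bm x,\bm x'\in R$ and let $D$ be the absolute difference in \eqref{eq:local}. The variable $\ell(\bm x,\xit)-\ell(\bm x',\xit)$ is bounded in absolute value by $B=L_x\sqrt d\,r$, and its conditional mean is $2L_\gamma$-Lipschitz. Let $M$ count the observations with $\|\bm\gamma^i\|\le h$, and put $\lambda=u^2h^2/(8B^2)$. Hoeffding's inequality gives
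\[
\PP\big(D>2L_\gamma h+uh/2\;\big|\;\bm\gamma^1,\dots,\bm\gamma^n\big)\le2e^{-\lambda M},
\]
which is also true when $M=0$. Since $D\le2B$, the event is empty if $\lambda>2$. Otherwise $1-e^{-\lambda}\ge\lambda/3$. As $M$ is binomial with success probability at least $c_0h^p$,
\[
\EE e^{-\lambda M}\le\exp(-nc_0h^p\lambda/3)\le\exp\left(-\frac{c_0u^2}{24dL_x^2}\right).
\]
We take a union bound over all pairs in an $h$-net of $R$ with $O(h^{-d})$ points. The function $\hat F_{n,h}-F$ is $2L_x$-Lipschitz, so passing from the net to $R$ adds at most $4L_xh$. The claim follows for $u\ge4L_\gamma+8L_x$.
\end{proof}

The second proposition constructs instances that remain difficult over the whole range of sample sizes.

\begin{proposition}[Impossibility Bound]\label{prop:lower}
For every $a>0$, we have $\limsup_{N\to\infty}V_N(e^{a\sqrt{\log N}})\le e^{-da^2/4}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
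Put $T=\log N$ and $A=e^{a\sqrt T}$, and fix $\eta\in(0,da^2/4)$. It suffices to prove the bound $e^{-\eta}$.

The sequence defined by $u_0=1$ and $u_{i+1}=\lceil e^\eta u_i\rceil$ satisfies $u_i=O(e^{\eta i})$. Hence, for every large integer $b$, there are integers
\[
b^d=m_0>m_1>\dots>m_J=1,\qquad m_i\le e^{-\eta}m_{i-1},\qquad J\ge\frac{d\log b}{\eta}-O(1),
\]
where the last constant depends only on $\eta$. Because $da^2>4\eta$, we can fix $b$, independently of $N$, such that
\begin{equation}\label{eq:b}
Ja^2>4\log(2b).
\end{equation}
Let $r_k=(2b)^{-k}$, and let $K$ be the largest integer with $Ar_K^2\ge2T$.

\medskip\noindent\emph{The loss.}
Start from the level-zero cube $\mathcal X=[0,1]^d$. For $k=1,\dots,K$, divide each cube of level $k-1$ into $b^d$ open cubical \emph{cells} of side $2r_k$, ignoring their boundaries. In each cell place a concentric closed cube $Q$ of side $r_k$. These are the cubes of level $k$, and each is a child of the cube that was divided. Let $\phi_Q(\bm x)$ be the minimum of $r_k/2$ and the distance from $\bm x$ to the complement of the cell of $Q$. With one coordinate $\xi_Q\in\{0,1\}$ for each cube of positive level, define
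\[
\ell(\bm x,\bm\xi)=1-\sum_Q\xi_Q\,\phi_Q(\bm x).
\]
This loss takes values in $[0,1]$. Each $\phi_Q$ is $1$-Lipschitz, equals $r_k/2$ on $Q$, and vanishes outside the cell of $Q$. The regions on which different functions $\phi_Q$ vary are disjoint, so $\ell$ is $1$-Lipschitz in $\bm x$.

\medskip\noindent\emph{The distribution.}
We run a random elimination process. Initially the $b^d$ cubes of level one are alive. In $J$ rounds, we reduce their number to $m_1,\dots,m_J=1$, each time keeping a uniformly random subset and \emph{removing} the others. We then repeat these rounds among the children of the survivor, and continue through level $K$. Number the rounds $j=1,\dots,JK$, and let $k(j)$ be the level of round $j$. Set
\[
N_0=A^{p+1},\qquad N_j=N_{j-1}\,\frac{Ar_{k(j)}^2}{T},\qquad h_j=(AN_{j-1})^{-1/(p+2)} .
\]
Then $N_j\ge2N_{j-1}$, the numbers $h_j$ decrease, and $h_j\le1/A\le r_K/8$ for large $N$. Moreover, by \eqref{eq:b}, for large $N$,
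\begin{equation}\label{eq:cover}
\log N_{JK}\ge J\sum_{k=1}^K\big(a\sqrt T-\log T-2k\log(2b)\big)=(1+o(1))\frac{Ja^2T}{4\log(2b)}>T .
\end{equation}

Let $\gammat$ be uniform on the unit ball. Given $\gammat=\bm\gamma'$, let the coordinates of $\xit$ be independent Bernoulli variables with means
\[
\mu_Q(\bm\gamma')=
\begin{cases}
\dfrac12-\dfrac{2(h_j-\|\bm\gamma'\|)_+}{r_{k(j)}}&\text{if $Q$ is removed in round $j$},\\[2mm]
\dfrac12&\text{otherwise.}
\end{cases}
\]
These means lie in $[1/4,1/2]$. Descendants of a removed cube never enter the process, so the cells of the removed cubes are disjoint. For each $\bm x$, at most one term of the conditional expected loss therefore varies with $\bm\gamma'$, and that term is $1$-Lipschitz. Every outcome of the process thus defines an instance in $\mathcal I$.

\medskip\noindent\emph{The cost of a wrong cell.}
At a point of the last surviving cube, each level $k$ contributes its maximum possible amount $r_k/4$ to $1-F$. Hence
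\begin{equation}\label{eq:gap}
\Delta(\bm x)=\sum_{k=1}^K\Big(\frac{r_k}{4}-\sum_{Q\text{ of level }k}\mu_Q(\bm0)\phi_Q(\bm x)\Big),
\end{equation}
and all $K$ terms are nonnegative. Let $U_j$ be the union of the cells of the cubes kept in round $j$. We claim that $\Delta(\bm x)\ge h_j$ for $\bm x\notin U_j$. If $\bm x$ lies in no cell of level $k(j)$, that level contributes $r_{k(j)}/4\ge h_j$ to \eqref{eq:gap}. Otherwise, the cube of that cell or one of its ancestors was removed in a round $i\le j$, and level $k(i)$ contributes at least $h_i\ge h_j$. This proves the claim. For $n>N_{j-1}$, it follows that
\begin{equation}\label{eq:need}
\Delta(\hat{\bm x}_n)\le(An)^{-1/(p+2)}\quad\Longrightarrow\quad\hat{\bm x}_n\in U_j .
\end{equation}

\medskip\noindent\emph{Indistinguishability.}
Fix a rule and $n\in(N_{j-1},N_j]$. Consider the reference distribution in which only the removals before round $j$ alter the means. Under this distribution, and given the earlier rounds, $\hat{\bm x}_n$ is independent of the subset kept in round $j$. It lies in at most one cell of level $k(j)$, so it belongs to $U_j$ with probability at most $e^{-\eta}$.

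The Kullback-Leibler divergence of $\mathrm{Bernoulli}(1/2-v)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4v^2$. Round $i$ alters at most $b^d$ means, on a set of covariates of probability $h_i^p$. For every outcome of the process, the divergence of the true law of the sample from the reference law is therefore at most
\[
16b^dn\sum_{i\ge j}\frac{h_i^{p+2}}{r_{k(i)}^2}=\frac{16b^d}{T}\sum_{i\ge j}\frac n{N_i}\le\frac{32b^d}{T}.
\]
By Pinsker's inequality and \eqref{eq:need}, the success probability at sample size $n$, averaged over the process, is at most $e^{-\eta}+4\sqrt{b^d/T}$. By \eqref{eq:cover}, this covers all $n\in(N_0,N]$. The sample sizes $n\le N_0$ have total weight $O(T^{-1/2})$ in \eqref{eq:S}. The average of $S_N$ over the process is thus at most $e^{-\eta}+o(1)$, uniformly over rules. Some outcome does no better than the average, which finishes the proof.
\end{proof}

It remains to construct a rule that meets this bound.

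\begin{proof}[Proof of Theorem~\ref{thm:main}]
Again put $T=\log N$ and $A=e^{a\sqrt T}$, and let $N$ be large. We now set
\[
K=\left\lceil\frac{a\sqrt T+T^{1/4}}{\log4}\right\rceil,\qquad w_k=\lceil(K-k)\log4\rceil,\qquad h_{k,t}=(4^ke^t)^{-1/(p+2)}
\]
for integers $0\le k\le K$ and $t\ge0$. Form the tree of closed dyadic subcubes of $[0,1]^d$ that meet $\mathcal X$, with side $2^{-k}$ at level $k\le K$. Each node has at most $2^d$ children. When used as a set of decisions, a node means its intersection with $\mathcal X$. \emph{Stage} $t$ has access to the first $\lceil e^t\rceil$ observations, and we abbreviate $\hat G_{k,t}=\hat F_{\lceil e^t\rceil,h_{k,t}}$.

\medskip\noindent\emph{Tests.}
For a child $Q$ of a node $R$ of level $k$, define
\[
y_t(Q)=\II\Big(\min_Q\hat G_{k,t}\le\min_R\hat G_{k,t}+Th_{k,t}\Big).
\]
We say that $Q$ \emph{passes} at stage $t$ if $y_t(Q)=1$. At least one child of $R$ always passes.

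Let $\mathcal E$ be the event that \eqref{eq:local} holds for $\hat G_{k,t}$ with $u=T$, for every $k\le K$, every node of level $k$, and every $t\le2T$. Proposition~\ref{prop:local} applies because $e^th_{k,t}^{p+2}=4^{-k}$. A union bound gives $\PP(\mathcal E^c)\le e^{O(T)-cT^2}\le1/N$. On $\mathcal E$, the estimated and true differences between the minima over $Q$ and $R$ agree to within $Th_{k,t}$. Thus, for $t\le2T$,
\begin{equation}\label{eq:tests}
\min_QF=\min_RF\quad\Longrightarrow\quad y_t(Q)=1\quad\Longrightarrow\quad\min_QF-\min_RF\le2Th_{k,t}.
\end{equation}

\medskip\noindent\emph{The rule.}
Working from the leaves upward, we define a score $s_t(R)$ for each node and a probability distribution $\pi_t$ on its children. Leaves have $s_t=1$. For a node $R$ of level $k<K$ and for $t<w_k$, let $\pi_t$ be uniform on the children that pass at stage $t$. For $t\ge0$, set recursively
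\begin{equation}\label{eq:update}
s_t(R)=\sum_{Q\text{ child of }R}\pi_t(Q)\,y_{t+w_k}(Q)\,s_t(Q),\qquad
\pi_{t+w_k}(Q)=\frac{\pi_t(Q)\,y_{t+w_k}(Q)\,s_t(Q)}{s_t(R)} .
\end{equation}
If $s_t(R)=0$, let $\pi_{t+w_k}$ instead be uniform on the children that pass at stage $t+w_k$. The delays $w_k$ decrease with $k$. By induction, $s_t(R)$ can therefore be computed at stage $t+w_k$, and $\pi_t$ can be computed at stage $t$.

Given $n\le N$ observations, let $t=\lfloor\log n\rfloor$, so that $\lceil e^t\rceil\le n$. The rule draws a path $Q_0,\dots,Q_K$ from the root to a leaf using $\pi_t$. It returns a minimizer $\hat{\bm x}_n$ of $\hat G_{K,t}$ over $Q_K$. On $\mathcal E$,
\begin{equation}\label{eq:path}
\Delta(\hat{\bm x}_n)\le Th_{K,t}+\sum_{k=0}^{K-1}\Big(\min_{Q_{k+1}}F-\min_{Q_k}F\Big).
\end{equation}
Every selected child passes at stage $t$. By \eqref{eq:tests}, the right side is at most $2T\sum_kh_{k,t}\le C_pTn^{-1/(p+2)}$, which proves \eqref{eq:safe}.

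\medskip\noindent\emph{The score bounds the success probability.}
For the analysis, extend the sample to an infinite independent sequence and condition on it. By \eqref{eq:update}, $s_t(Q_0)$ is the probability that the random path satisfies $y_{t+w_k}(Q_{k+1})=1$ for all $k<K$. Suppose that this happens and that $\mathcal E$ holds. We have $t+w_k\le2T$ and $h_{k,t+w_k}\le h_{K,t}$, so \eqref{eq:tests} and \eqref{eq:path} give
\[
\Delta(\hat{\bm x}_n)\le(2K+1)Th_{K,t}\le(2K+1)T\big(Ane^{T^{1/4}-1}\big)^{-1/(p+2)}\le(An)^{-1/(p+2)}
\]
for large $N$. Therefore
\begin{equation}\label{eq:score}
\PP\big(\Delta(\hat{\bm x}_n)\le(An)^{-1/(p+2)}\big)\ge\EE\big[\II(\mathcal E)\,s_t(Q_0)\big].
\end{equation}

\medskip\noindent\emph{The scores telescope.}
Let $m=\lfloor T\rfloor$, and let $R_0=Q_0,R_1,\dots,R_K$ be a path whose nodes contain a fixed minimizer of $F$. On $\mathcal E$, each $R_{k+1}$ passes at every stage up to $2T$. In particular, $\pi_t(R_{k+1})\ge2^{-d}$ for $t<w_k$. Induction in \eqref{eq:update} shows that $s_t(R_k)>0$ for $t\le m$ and $\pi_t(R_{k+1})>0$ for $t\le m+w_k$. Hence
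\[
\prod_{t=0}^m\frac{s_t(R_k)}{s_t(R_{k+1})}
=\prod_{t=0}^m\frac{\pi_t(R_{k+1})}{\pi_{t+w_k}(R_{k+1})}
=\prod_{t=0}^{w_k-1}\frac{\pi_t(R_{k+1})}{\pi_{m+1+t}(R_{k+1})}
\ge2^{-dw_k}.
\]
Multiplying over $k<K$ and using $s_t(R_K)=1$, we obtain
\[
-\sum_{t=0}^m\log s_t(Q_0)\le d\log2\sum_{k=0}^{K-1}w_k=\frac d4(K\log4)^2+O(K)=\frac{da^2}{4}T+O(T^{3/4}).
\]
By the arithmetic-geometric mean inequality, the average of $s_0(Q_0),\dots,s_m(Q_0)$ is at least $e^{-da^2/4}-o(1)$ on $\mathcal E$. Finally, $\sum_{e^t\le n<e^{t+1}}1/n=1+O(e^{-t})$ and $H_N=T+O(1)$. Summing \eqref{eq:score} with weights $1/n$ gives $S_N\ge e^{-da^2/4}-o(1)$, uniformly over $\mathcal I$. Together with Proposition~\ref{prop:lower}, this proves the theorem.
\end{proof}

\section{Suboptimality Bounds without a Horizon}
In Theorem~\ref{thm:main}, the rule and the difficult instance depend on $N$, and the difficult loss is nonconvex. The next result shows that the threshold $\sqrt{\log n}$ persists without these features.

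\begin{theorem}\label{thm:free}
For a nonnegative sequence $(\psi_n)$, put $\epsilon_n=e^{-\psi_n}n^{-1/(p+2)}$.
\begin{enumerate}[label=(\roman*)]
\item If $\psi_n/\sqrt{\log n}\to0$, there is a rule, independent of $N$, with $\inf_{\mathcal I}S_N(\epsilon_n)\to1$.
\item There is a convex loss on $\mathcal X=[0,1]$ with the following property. For every rule, there is an instance in $\mathcal I$ with this loss on which $S_N(\epsilon_n)\to0$ whenever $\psi_n/\sqrt{\log n}\to\infty$.
\end{enumerate}
\end{theorem}

Part (ii) is stated for $d=1$. It extends to every $d$ by taking $\mathcal X$ to be an edge of the cube.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(i) Let $N_j=\exp(2^j)$ and $\log A_j=(p+2)\max_{n\le N_j}\psi_n=o(2^{j/2})$. Theorem~\ref{thm:main} and monotonicity give $V_{N_j}(A_j)\to1$. For $n\in(N_{j-1},N_j]$, use a rule that is within $1/j$ of this value. The sum of $n^{-1}\PP(\Delta(\hat{\bm x}_n)>\epsilon_n)$ over that block is $o(2^j)$, uniformly over $\mathcal I$. The blocks that meet $[1,N]$ therefore contribute $o(\log N)$ in total.

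(ii) Put $\beta_t=4^{-t^2}$ for $t\ge0$, so that $\sum_{s>t}\beta_s\le\beta_t/3$. For $z\in[0,1)$, let $z_1,z_2,\dots$ be its binary digits, using terminating expansions where possible, and let $z^{(t)}$ be its truncation to $t$ digits. Define
\[
g(z)=\frac13+\sum_{t\ge1}z_t\beta_t,\qquad\ell(x,\xi)=\frac12+\frac12\int_0^x\big(g(u)-\xi\big)\,\mathrm du,\qquad\xi\in\{0,1\}.
\]
The function $g$ is increasing, with values in $[1/3,2/3]$. Thus $\ell$ is convex and $1$-Lipschitz in $x$, with values in $[0,1]$. Under the distribution $\PP_z$, let $\gammat$ be uniform on the unit ball and let
\[
\PP_z(\tilde\xi=1\mid\gammat=\bm\gamma')=\frac13+\sum_{t\ge1}z_t\min\big\{\beta_t,(2\beta_t-\|\bm\gamma'\|)_+\big\}.
\]
The summands vary on disjoint annuli, so this probability is $1$-Lipschitz and the instance belongs to $\mathcal I$. The optimal decision is $z$, and $\Delta(x)=\frac12\int_z^x(g(u)-g(z))\,\mathrm du$. If $|u-z|\ge2^{-s}$, then $u$ and $z$ differ in one of their first $s$ digits, and $|g(u)-g(z)|\ge\beta_s/2$. Consequently,
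\begin{equation}\label{eq:growth}
|x-z|\ge2^{1-s}\quad\Longrightarrow\quad\Delta(x)\ge2^{-s}\beta_s/4 .
\end{equation}

For $t\ge1$, let $I_t=\{n:\beta_t<n^{-1/(p+2)}\le\beta_{t-1}\}$ and $W_t=\sum_{n\in I_t}1/n=O(t)$. For $t\ge2$ and $n\in I_t$, $\log n$ is of order $t^2$. The conditional means under $\PP_z$ and $\PP_{z^{(t)}}$ lie in $[1/3,2/3]$. They differ by at most $2\beta_{t+1}$, and only when $\|\bm\gamma'\|\le2\beta_{t+1}$. For $n\in I_t$, the Kullback-Leibler divergence between the two sample laws is therefore at most $5(2\beta_{t+1}/\beta_t)^{p+2}$, which tends to zero.

Fix an integer $j\ge1$. The ratio $2^{-t-j}\beta_{t+j}/(4\beta_{t-1})$ is $e^{-O(t)}$, whereas $\min_{n\in I_t}\psi_n/t\to\infty$. By \eqref{eq:growth} with $s=t+j$, for large $t$ and $n\in I_t$, the event $\Delta(\hat x_n)\le\epsilon_n$ implies $|\hat x_n-z^{(t+j)}|<3\cdot2^{-t-j}$. Pinsker's inequality now gives
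\begin{equation}\label{eq:block}
\sum_{n\in I_t}\frac1n\,\PP_z\big(\Delta(\hat x_n)\le\epsilon_n\big)\le W_t\big(X_t(z)+o(1)\big),
\end{equation}
where
\[
X_t(z)=\frac1{W_t}\sum_{n\in I_t}\frac1n\,\PP_{z^{(t)}}\big(|\hat x_n-z^{(t+j)}|<3\cdot2^{-t-j}\big).
\]

Draw $z$ uniformly. The variable $X_t\in[0,1]$ depends only on the first $t+j$ digits. Given the first $t$ digits, $z^{(t+j)}$ is uniform on $2^j$ points with spacing $2^{-t-j}$, so $\EE[X_t\mid z_1,\dots,z_t]\le6\cdot2^{-j}$. Along each residue class of $t$ modulo $j$, the variables $X_t-\EE[X_t\mid z_1,\dots,z_t]$ are bounded martingale differences. The martingale strong law yields
\[
\limsup_{m\to\infty}\frac1m\sum_{t\le m}X_t(z)\le6\cdot2^{-j}
\]
for almost every $z$. Choose one $z$ for which this holds for all $j$. The choice does not depend on $(\psi_n)$. For $N\in I_m$, the normalizer $H_N$ is of order $m^2$, and $W_t=O(m)$ for $t\le m$. Summing \eqref{eq:block} gives $\limsup_NS_N(\epsilon_n)\le C2^{-j}$, with $C$ independent of $j$. Letting $j\to\infty$ finishes the proof.
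\end{proof}

Our last example shows that tuning the bandwidth sequence in \eqref{eq:nw} does not produce the improvement in Theorem~\ref{thm:free}(i), even if the instance is known when the sequence is chosen.

\begin{theorem}\label{thm:nw}
There is an instance in $\mathcal I$ with $d=1$ and a convex loss such that, for every deterministic bandwidth sequence with $nh_n^p\to\infty$, the solution of \eqref{eq:nw} satisfies
\[
\PP\left(\Delta(\hat x_n)\le\frac{n^{-1/(p+2)}}{\log^3n}\right)\to0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nw}]
Let $\Phi(v)=e^{-2/|v|}$, with $\Phi(0)=0$. This function is convex on $[-1,1]$ and satisfies $|\Phi'|=\frac12\Phi\log^2\Phi$ away from zero. Take $\mathcal X=[0,1]$ and
\[
\ell(x,\xi)=\tfrac12+\Phi(2x-1)-(2x-1)\xi,\qquad\tilde\xi=(\|\gammat\|+\tilde u)/10,
\]
where $\gammat$ is uniform on the unit ball and $\tilde u$ is independent and uniform on $[-1,1]$. Since $|\tilde\xi|\le1/5$ and $\Phi'(1)=2e^{-2}\in(1/5,3/10)$, the instance belongs to $\mathcal I$. Its suboptimality is $\Delta(x)=\Phi(2x-1)$.

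We may assume $h_n\le1$. The number $M$ of observations within the bandwidth is at least $nh_n^p/2$ with probability tending to one. If $M\ge1$ and $\bar\xi$ is the average of their outcomes, then $\Phi'(2\hat x_n-1)=\bar\xi$. Put $\rho_n=n^{-1/(p+2)}$. As $y\log^2y$ increases on $(0,e^{-2}]$, the event in the theorem then implies $|\bar\xi|\le\rho_n/\log n$ for large $n$.

Suppose first that $h_n\le\rho_n(\log n)^{1/p}$. Given the covariates, with $M\ge1$, the variable $\bar\xi$ has a log-concave density and variance $1/(300M)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation. Since $\EE\sqrt M\le\sqrt{nh_n^p}$,
\[
\PP\big(M\ge1,\ |\bar\xi|\le\rho_n/\log n\big)=O\left(\frac{\rho_n\sqrt{nh_n^p}}{\log n}\right)=O\big((\log n)^{-1/2}\big).
\]
Suppose instead that $h_n>\rho_n(\log n)^{1/p}$. Given $M\ge1$, the variable $\bar\xi$ has mean $ph_n/(10(p+1))\ge h_n/20$ and variance at most $1/M$. Here $nh_n^{p+2}\ge\log n$ for large $n$. By Chebyshev's inequality, $\bar\xi\ge h_n/40>\rho_n/\log n$ with probability tending to one. The two cases together prove the claim.
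\end{proof}

\section{Concluding Remarks}
Under \ref{a1}--\ref{a3}, the kernel regression rate can be improved on every instance at most sample sizes, in the logarithmic sense of \eqref{eq:S}, and Theorem~\ref{thm:main} gives the exact limiting tradeoff between the size and the frequency of the improvement. The gain comes from the Lipschitz continuity of the loss in the decision. In~\cite{WHH}, this assumption controls a discretization error, but it also reduces the noise in comparisons between nearby decisions.

The improvement is asymptotic and holds in probability. It does not improve the worst-case rate at a prescribed sample size, and we do not claim it for the expected suboptimality. Our rule solves $e^{O(\sqrt{\log N})}$ restricted Nadaraya-Watson problems and is tuned to the parameter $a$. We leave open whether one rule attains $\exp(-da^2/4)$ for all $a$ simultaneously. For convex losses, Theorem~\ref{thm:free} determines the order of the threshold, and the exact limiting curve remains to be found.

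\end{document}
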